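# Rate Ceilings for Residual-Corrected KKL Observers with Linear Targets and Invertible Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual correction makes a learned Kazantzis–Kravaris–Luenberger (KKL) observer exact, and contraction of the corrected field in a constant metric then certifies input-to-state stability (ISS). We study how far this guarantee can be improved when the latent target is linear and the correction is evaluated through an invertible block of the encoder. In every state dimension $n\ge2$, we construct polynomial single-output systems, depending on a small parameter $\varepsilon$, for which every certified rate is $O(\varepsilon)$. The bound is uniform over all such encoders, linear targets, constant metrics and latent dimensions, although the systems have exact KKL observers of order $2n-1$ with arbitrary rates. The proof rests on a maximum principle for the corrected field. We also show that the architecture can converge much faster than it can be certified. For differentially detectable systems with finitely many equilibria and fewer outputs than states, it achieves local ISS at the detectability rate with no extra latent coordinates. With as many outputs as states, it can be unstable in every latent dimension.

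## I. Introduction

A KKL observer feeds the measurement into a stable latent system and decodes the state from the result [2], [3]. One attraction of the method is that its speed can be tuned. Under differential observability, linear latent dynamics can be made arbitrarily fast [3], and the same is now known for classes of nonlinear contracting dynamics [4], [5].

A learned encoder solves the KKL equation only up to a residual. Berin-Costain, Liu, and Morris [1] cancel the resulting bias by adding the residual to the latent field, following an idea of Andrieu and Praly [3, Thm. 2.10]. They make the first $n$ encoder coordinates a diffeomorphism, which we call the *core*, and evaluate the residual through its inverse. Their ISS theorem assumes that the corrected field contracts in a constant metric. In their example with a linear target, the target contracts at rate $1.5$, while the sampled rate of the corrected field is $0.173$.

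In this paper, we show that a loss of this kind can be inherent in the architecture. For the harmonic oscillator on the unit disc,

$$
\dot x_1=-x_2,\qquad \dot x_2=x_1,\qquad h(x)=(1+\varepsilon-|x|^2)(1+x_1), \tag{1}
$$

three linear filters give an exact KKL observer with any rate. Yet for $0<\varepsilon\le1/20$, no observer with a linear target and an invertible core can be certified at a rate above $30\varepsilon$. Our contributions, all for linear targets and invertible cores, are as follows.

1. We prove an explicit ceiling on the certified rate for a class of periodic single-output systems, with examples in every dimension $n\ge2$. It does not depend on the encoder, target, metric, tube radius or latent dimension (Theorem 2 and Corollary 7).
2. For each bound on the latent dimension, we obtain a finite ceiling that survives small smooth perturbations of the system that keep the state domain invariant (Theorem 3).
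3. We prove that differential detectability suffices for local ISS in latent dimension $n$, if there are finitely many equilibria and fewer than $n$ outputs (Theorem 5). Thus the true local rate for (1) can be arbitrarily large.
4. We show that this restriction on the number of outputs is sharp, even if the latent dimension is unrestricted (Proposition 6).

The closest necessary conditions are those of Praly [6], for error Lyapunov functions that do not depend on the state, and of Sanfelice and Praly [7], for Riemannian metrics. The differential detectability condition of [7] holds at every rate in our examples, so it cannot reveal the ceiling. Yi, Wang, and Manchester [8] give sufficient conditions for contraction after a change of coordinates or an immersion. We know of no earlier rate bound that is uniform over both coordinate changes and linear dynamic extensions of any order and that applies to systems with arbitrarily fast KKL observers.

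Several ingredients have classical precedents. Passivity of observer error dynamics is used in [9], and our sign argument resembles parity interlacing [10]. Theorem 5 replaces the state-dependent gain of [7] by a constant gain in new coordinates. It does so by prescribing a derivative outside a small set, in the spirit of Alberti's theorem [11].

## II. Core observers and their certificates

### A. System, encoder, and corrected field

Consider
$$
\dot x=f(x),\qquad m=h(x)+v,
$$
with $x\in\mathbb R^n$, $m\in\mathbb R^p$, smooth $f$ and $h$, and measurable, essentially bounded noise $v$. Let $\mathcal X$ be compact and positively invariant. We write $\phi_t$ for the flow and $L_fu=Du\,f$.

Fix a latent dimension $N\ge n$ and split $z=(z_c,z_r)\in\mathbb R^n\times\mathbb R^{N-n}$. Let $S$ be a $C^1$ diffeomorphism of $\mathbb R^n$, and let $\tau:\mathbb R^n\to\mathbb R^{N-n}$ be $C^1$. For a linear target $Az+Bm$, define
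$$
T=(S,\tau\circ S),\qquad Q_0(z)=S^{-1}(z_c),\qquad r=L_fT-AT-Bh .
$$
A *core observer* is the system
$$
\dot z=F(z)+Bm,\qquad F(z)=Az+r(Q_0(z)), \tag{2}
$$
where, as in [1], $F$ is assumed to be $C^1$ near $T(\mathcal X)$. This class contains the observers of [1, Sec. IV] with a linear target, for all network sizes and weights. The output reconstruction plays no role in our negative results.

The core observer is *certified at rate* $\alpha>0$ if, for some constant $P\succ0$,
$$
J(x)^\top P+PJ(x)\preceq-2\alpha P\quad(x\in\mathcal X),\qquad J(x):=DF(T(x)). \tag{3}
$$
This is the tube contraction hypothesis of [1, Thm. 2], imposed only at the center of the tube. It also follows from the noise-free conclusion $\|e(t)\|_P\le e^{-\alpha t}\|e(0)\|_P$ of that theorem, where $e=z-T(x)$: differentiate at $t=0$ and linearize in $e(0)$. A ceiling on (3) therefore limits that estimate however it is proved.

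Put $V=\{z:z_c=0\}$. The definitions give
$$
L_fT=F\circ T+Bh,\qquad F(z+\zeta)=F(z)+A\zeta,\qquad J(x)\zeta=A\zeta\quad(\zeta\in V). \tag{4}
$$

### B. A maximum principle

In the rest of this section and in Section III, assume (3). Latent vectors carry the inner product $\langle a,b\rangle=a^*Pb$ and its norm $\|\cdot\|$, extended to complex vectors.

Along a trajectory in $\mathcal X$ defined for all $t\in\mathbb R$, the transition matrix of $\dot e=Je$ has norm at most $e^{-\alpha(t-s)}$ for $t\ge s$. Hence every bounded solution of $\dot e=Je+b(t)$ on $\mathbb R$ satisfies
$$
\sup_t\|e(t)\|\le\alpha^{-1}\sup_t\|b(t)\|. \tag{5}
$$

For $\mu>-\alpha$, let $\Pi_\mu$ be the orthogonal projection onto $E_\mu:=((A-\mu I)V)^\perp$, and define
$$
\Psi_\mu(x):=\Pi_\mu\bigl(\mu T(x)-F(T(x))\bigr).
$$

**Proposition 1 (Maximum principle).** *The space $E_\mu$ has dimension $n$, and $D\Psi_\mu(x):\mathbb R^n\to E_\mu$ is invertible for every $x\in\mathcal X$. Consequently, for every $c\in E_\mu$,*
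$$
\max_{\mathcal X}\|\Psi_\mu-c\|=\max_{\partial\mathcal X}\|\Psi_\mu-c\|.
$$

*Proof.* By (3), $J(x)-\mu I$ is invertible. By (4), it maps $V$ onto $(A-\mu I)V$, so $\dim E_\mu=n$.

If $D\Psi_\mu(x)\nu=0$, then $(J-\mu I)DT\,\nu\in(J-\mu I)V$. Thus $DT\,\nu\in V$, which means $DS\,\nu=0$, and so $\nu=0$. It follows that $\Psi_\mu$ is an open map on the interior of $\mathcal X$, and the distance to $c$ has no interior maximum. ∎

To estimate $\Psi_\mu$, we shift the latent state within $V$. Along a trajectory in $\mathcal X$, take any smooth $\zeta(t)\in V$ and set
$$
w=T(x)-\zeta,\qquad U=Bh(x)+A\zeta-\dot\zeta. \tag{6}
$$
Then (4) gives
$$
\dot w=F(w)+U,\qquad \ddot w=J\dot w+\dot U,\qquad \Psi_\mu(x)=\Pi_\mu(U+\mu w-\dot w). \tag{7}
$$
We will choose $\zeta$ so that $U$ lies in $E_\mu$. The projection then loses none of the forcing, and this is why the latent dimension drops out.

## III. Ceilings on the certified rate

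### A. Notation and standing assumptions

For the main theorem, suppose that the flow is $2\pi$-periodic on $\mathbb R^n$. Let $\mathcal X$ be the closure of a bounded open set with smooth connected boundary. By periodicity, both $\mathcal X$ and $\partial\mathcal X$ are invariant.

Let $\chi$ be a smooth real function with $L_f\chi=0$ that vanishes on $\partial\mathcal X$ and is positive inside. Let $b_1,\dots,b_d$ be smooth complex functions, none identically zero on $\mathcal X$, with $L_fb_j=\mathrm ij\,b_j$. Put $b_0=1$. For $\varepsilon>0$, consider the scalar output
$$
h=\sum_{j=0}^d\operatorname{Re}h_j,\qquad h_j=(\chi+\varepsilon)b_j. \tag{8}
$$
For small $\varepsilon$, this output oscillates much less on the boundary than inside.

Fix $x_0\in\partial\mathcal X$. Choose finite numbers $\ell_j$ such that every boundary point is joined to $x_0$ by a smooth path in $\partial\mathcal X$ whose image under $b_j$ has length at most $\ell_j$, for all $j$. Define
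$$
a_j=\max_{\mathcal X}\chi|b_j|>0,\qquad
\beta=\sum_{j=1}^d\frac{\max_{\partial\mathcal X}|b_j|}{a_j},\qquad
\ell=\sum_{j=1}^d\frac{\ell_j}{a_j}.
$$
These constants depend neither on $\varepsilon$ nor on the observer.

### B. The ceiling theorem

**Theorem 2 (Ceiling in every latent dimension).** *Under the assumptions of Section III-A, suppose $2d\beta\varepsilon<1$. If a core observer of any latent dimension is certified at rate $\alpha$, then*
$$
\alpha\le\frac{2d(d\beta+\ell)\,\varepsilon}{1-2d\beta\varepsilon}. \tag{9}
$$

*Proof.* We bound $\Psi_\mu$ from above on the boundary and from below on one interior orbit.

*Step 1 (choice of the shift).* For $0\le j\le d$, we seek $\zeta_j$ in the complexification of $V$ such that
$$
G_j:=B+(A-\mathrm ijI)\zeta_j
$$
lies in the complexification of $E_\mu$. If $N=n$, take $\zeta_j=0$. Otherwise, let the columns of $Y$ be a real basis of $V$. The requirement is a square linear system with matrix
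$$
Y^\top(A-\mu I)^\top P(A-\mathrm ijI)Y .
$$
Its determinant is a polynomial in $\mu$ with leading coefficient $\pm\det\bigl(Y^\top P(A-\mathrm ijI)Y\bigr)$. This coefficient is nonzero, because the Hermitian part of the last matrix is negative definite by (3) and (4). All $d+1$ systems are therefore solvable except for finitely many $\mu$.

Fix a nonexceptional $\mu>0$, and note that $\zeta_0$ and $G_0$ are real. With $\zeta=\sum_{j=0}^d\operatorname{Re}(\zeta_jh_j)$, the quantities in (6) are functions of $x$, and
$$
U=G_0h_0+u\in E_\mu,\qquad u=\sum_{j=1}^d\operatorname{Re}(G_jh_j).
$$
Set $g=\max_{1\le j\le d}a_j\|G_j\|$.

*Step 2 (boundary estimate).* On $\partial\mathcal X$ we have $h_j=\varepsilon b_j$. Therefore $\|u\|\le\varepsilon g\beta$ and $\|\dot U\|\le\varepsilon gd\beta$ there. Equations (5) and (7) give
$$
\|\dot w\|\le\varepsilon gd\beta/\alpha\quad\text{on }\partial\mathcal X .
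$$

Next, let $\nu$ be tangent to $\partial\mathcal X$ at $x$. Differentiate the integral form of $\dot w=F(w)+U$ with respect to the initial state. Since $DF(w)=J$ by (4), the periodic function $e(t)=D(w\circ\phi_t)(x)\nu$ solves
$$
\dot e=J(\phi_t(x))e+\varepsilon\sum_{j=1}^d\operatorname{Re}\bigl(e^{\mathrm ijt}G_j\,Db_j(x)\nu\bigr).
$$
By (5), $\|Dw(x)\nu\|\le(\varepsilon/\alpha)\sum_j\|G_j\|\,|Db_j(x)\nu|$. Integrating along the chosen boundary paths gives $\|w(x)-w(x_0)\|\le\varepsilon g\ell/\alpha$.

Put $c=\varepsilon G_0+\mu\Pi_\mu w(x_0)$. These bounds, (7) and Proposition 1 yield
$$
\max_{\mathcal X}\|\Psi_\mu-c\|\le\varepsilon g\Bigl(\beta+\frac{d\beta+\mu\ell}{\alpha}\Bigr). \tag{10}
$$
In particular $g>0$, since $\Psi_\mu$ is not constant on $\mathcal X$.

*Step 3 (interior estimate).* Choose $x\in\mathcal X$ such that one of the vectors $u_j:=G_jh_j(x)$, $1\le j\le d$, has norm at least $g$. Along its orbit, $u(t)=\sum_j\operatorname{Re}(u_je^{\mathrm ijt})$. Write $[a,b]$ for the mean of $\langle a(t),b(t)\rangle$ over one period.

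Periodicity gives $[\dot w,\ddot w]=0$. Hence, by (7) and (3),
$$
[\dot w,\dot u]=-[\dot w,J\dot w]\ge0.
$$
Introduce the test function
$$
\psi(t)=\sum_{j=1}^d\operatorname{Re}\Bigl(\frac{j^2}{\mu+\mathrm ij}\,u_je^{\mathrm ijt}\Bigr).
$$
It takes values in $E_\mu$, has mean zero, and satisfies $\dot\psi+\mu\psi=-\ddot u$. Using (7) and integrating by parts twice,
$$
[\Psi_\mu-c,\psi]=[u,\psi]+[w,\mu\psi+\dot\psi]=[u,\psi]+[\dot w,\dot u]\ge[u,\psi].
$$
Let
$$
\Sigma=\frac12\sum_{j=1}^d\frac{j^2\|u_j\|^2}{\mu^2+j^2}\ \ge\ \frac{g^2}{2(1+\mu^2)}.
$$
Parseval's identity gives $[u,\psi]=\mu\Sigma$ and $[\psi,\psi]\le d^2\Sigma$. By the Cauchy–Schwarz inequality,
$$
\max_{\mathcal X}\|\Psi_\mu-c\|\ge\frac{\mu\sqrt\Sigma}{d}\ge\frac{\mu g}{d\sqrt{2(1+\mu^2)}}. \tag{11}
$$

*Step 4 (comparison).* Combine (10) and (11), divide by $g$, and let $\mu\to1$ through nonexceptional values. The result is
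$$
\frac1{2d}\le\varepsilon\Bigl(\beta+\frac{d\beta+\ell}\alpha\Bigr),
$$
which rearranges to (9). ∎

### C. A ceiling that survives perturbations

When the latent dimension is bounded, the assumptions of Section III-A can be replaced by an open condition.

**Theorem 3 (Robust ceiling).** *Let $p=1$ and $k\ge0$, and let $\mathcal X$ be invariant in both time directions. Suppose that every function $u=\sum_{j=0}^kc_jL_f^jh$, with real coefficients not all zero, satisfies*
$$
\max_{\mathcal X}|u|>\max_{\partial\mathcal X}|u|. \tag{12}
$$
*Then the certified rates of core observers with $N\le n+k$ are bounded. One bound holds for all smooth systems that leave $\mathcal X$ invariant and are sufficiently $C^{2k+1}$-close to $(f,h)$ on $\mathcal X$.*

*Proof.* *Step 1 (uniform constants).* Compactness of the unit sphere of coefficients gives $\theta<1$ and $\gamma>0$ such that
$$
\max_{\partial\mathcal X}|u|\le\theta\max_{\mathcal X}|u|,\qquad \max_{\mathcal X}|u|\ge\gamma\max_j|c_j|. \tag{13}
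$$
Taking inner products with unit vectors extends (13) to vector coefficients. Let $\bar h$ bound $|L_f^jh|$ on $\mathcal X$ for $j\le2k+1$. After slight relaxation, the constants $\theta,\gamma,\bar h$ are valid for all nearby systems. It suffices to bound $\alpha$ in terms of these constants and $k$, and we may assume $\alpha\ge2$.

*Step 2 (a fast filter).* Put $A'=A+\frac\alpha2I$ and $E=E_{-\alpha/2}=(A'V)^\perp$. On $V$ we have $\operatorname{Re}\langle\zeta,A'\zeta\rangle\le-\frac\alpha2\|\zeta\|^2$. Hence $V\cap E=\{0\}$ and $\mathbb R^N=V\oplus E$. Let $\Gamma$ project onto $V$ along $E$.

If $\Gamma A'\zeta=\lambda\zeta$ for a nonzero $\zeta$ in the complexification of $V$, then $A'\zeta-\lambda\zeta$ is orthogonal to $A'\zeta$. Thus $\|A'\zeta\|^2=\lambda\langle A'\zeta,\zeta\rangle$, which forces $\operatorname{Re}\lambda<0$. The eigenvalues $\lambda_1,\dots,\lambda_{N-n}$ of $\Gamma A|_V$ therefore have real parts below $-\alpha/2$.

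Along a trajectory with output $y(t)=h(x(t))$, use in (6) the bounded solution of $\dot\zeta=\Gamma(A\zeta+By)$. Then $U=(I-\Gamma)(A\zeta+By)$. The transfer function from $y$ to $U$ is proper and $E$-valued, with denominator $\prod_i(1-s/\lambda_i)$. Consequently
$$
U=\sum_{j=0}^kc_j\tilde y^{(j)},
$$
where the $c_j\in E$ do not depend on the trajectory, and $\tilde y$ results from passing $y$ through all the filters $(1-s/\lambda_i)^{-1}$.

*Step 3 (approximation).* If $y_1$ is the bounded response of one such filter to $y$, then $\frac d{dt}(y_1-y)=\lambda_i(y_1-y)-\dot y$. Thus $\sup|y_1-y|\le(2/\alpha)\sup|\dot y|$. The filters commute with differentiation, so
$$
\sup|\tilde y^{(j)}-y^{(j)}|\le\bar h\bigl((1+2/\alpha)^k-1\bigr)\le2^{k+1}\bar h/\alpha\qquad(j\le k+1).
$$
Set $\bar c=\max_j\|c_j\|$ and $u=\sum_j\Pi_0c_jL_f^jh$. By (5) and (7),
$$
\|\Psi_0-u\|\le C\bar c/\alpha\quad\text{on }\mathcal X, \tag{14}
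$$
where $C$ depends only on $k$ and $\bar h$. By (12), $\mathcal X$ has interior points. Hence $\Psi_0$ does not vanish identically on $\mathcal X$, and $\bar c>0$.

*Step 4 (comparison).* For $c\in E$ and $\zeta\in V$,
$$
|\langle c,A\zeta\rangle|=\tfrac\alpha2|\langle c,\zeta\rangle|\le\tfrac12\|c\|\,\|A\zeta\|.
$$
Hence $\|\Pi_0c\|\ge\|c\|/2$, and (13) gives $\max_{\mathcal X}\|u\|\ge\gamma\bar c/2$. Proposition 1, (13) and (14) give $(1-\theta)\max_{\mathcal X}\|u\|\le2C\bar c/\alpha$. Therefore $\alpha\le4C/((1-\theta)\gamma)$. ∎

## IV. Convergence without the certificate

We now ask what core observers can achieve when the error estimate may contain an overshoot constant. Norms in this section are Euclidean.

Following [7], call the system *differentially detectable at rate* $\alpha$ if there is a smooth matrix function $M(x)\succ0$ near $\mathcal X$ such that
$$
\nu^\top(\mathcal LM+2\alpha M)\nu<0\qquad\bigl(x\in\mathcal X,\ 0\ne\nu\in\ker Dh(x)\bigr), \tag{15}
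$$
where $\mathcal LM=L_fM+Df^\top M+M\,Df$. A smooth certified observer yields (15) at every smaller rate. Indeed, for $M=DT^\top P\,DT$ and $\nu\in\ker Dh$, (4) gives $\nu^\top\mathcal LM\nu=2(DT\nu)^\top PJ\,DT\nu$.

### A. A local change of coordinates

For a cube $\mathcal C$, let $s\mathcal C$ denote the concentric cube scaled by $s$.

**Lemma 4 (Prescribed derivative on most of a cube).** *Fix orthonormal coordinates and a matrix $H$ with $\det H>0$. For every sufficiently large $\kappa$, there is $\Lambda$ with the following property. For every closed axis-parallel cube $\mathcal C$ and every $\eta\in(0,1)$, some smooth diffeomorphism $\Theta$, supported in the interior of $\mathcal C$, satisfies*
$$
\|D\Theta\|\le\Lambda,\qquad D\Theta=\kappa H\ \text{ on }\ \Theta^{-1}((1-\eta)\mathcal C).
$$

*Proof.* By scaling and translation, take $\mathcal C=[-1,1]^n$. Join $I$ to $H^{-1}$ by a smooth path $H_t$ of invertible matrices. Cutting off the field $\dot H_tH_t^{-1}x$ and taking its time-one map gives a diffeomorphism $\Theta_1$ equal to $H^{-1}x$ near $0$. For $\kappa\ge2$, the flow of a cutoff of the field $-x$ gives a diffeomorphism $\Theta_2$ equal to $2x/\kappa$ on $\frac12\mathcal C$. Both can be supported inside $\mathcal C$. For large $\kappa$, the map $\Theta_0=(\Theta_1\circ\Theta_2)^{-1}$ has derivative $\kappa H/2$ on $\Theta_0^{-1}(\frac12\mathcal C)$. It does not depend on $\eta$.

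Choose an even integer $q$ and numbers with $(1-\eta)n^{1/q}<s_0<s_1<1$. Take a smooth function $\sigma$ with $0<\sigma'\le2$, with $\sigma(s)=2s$ for $s\le s_0/2$, and with $\sigma(s)=s$ for $s\ge s_1$. Writing $s=|x|_q$, define the diffeomorphism $R(x)=\sigma(s)x/s$. Its derivative
$$
DR=\frac\sigma sI+\Bigl(\sigma'-\frac\sigma s\Bigr)\frac xs\,Ds
$$
has $\ell^q$ operator norm at most $4$, hence Euclidean norm at most $4\sqrt n$. Moreover $R(x)=2x$ near $\frac{1-\eta}2\mathcal C$. Thus $\Theta=R\circ\Theta_0$ has the required properties. ∎

### B. Fewer outputs than states

**Theorem 5 (Local ISS from differential detectability).** *Suppose that $p<n$, that $f$ has finitely many zeros in $\mathcal X$, and that (15) holds with $\alpha>0$. Let $A\in\mathbb R^{n\times n}$ be arbitrary and let $B\in\mathbb R^{n\times p}$ have rank $p$. Then there are a smooth diffeomorphism $S$ and constants $C,\delta>0$ such that the core observer with $N=n$ and $\hat x=Q_0(z)$ satisfies*
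$$
|\hat x(t)-x(t)|\le Ce^{-\alpha t}|\hat x(0)-x(0)|+C\|v\|_\infty\qquad(t\ge0) \tag{16}
$$
*whenever $x(0)\in\mathcal X$, $|\hat x(0)-x(0)|\le\delta$ and $\|v\|_\infty\le\delta$.*

*Proof.* *Step 1 (good gains).* For $N=n$, the matrix $A$ cancels from (2), leaving
$$
\dot{\hat x}=f(\hat x)+K(\hat x)(m-h(\hat x)),\qquad K=(DS)^{-1}B .
$$
Replacing $S$ by $S\circ\Theta^{-1}$ replaces $K$ by $(D\Theta\,K)\circ\Theta^{-1}$.

By compactness, (15) holds for some $\alpha'>\alpha$. Let $\rho(x,K)$ be the least number such that
$$
\mathcal LM-MK\,Dh-(MK\,Dh)^\top\preceq2\rho M\quad\text{at }x.
$$
It is continuous in $(x,K)$. Call $K$ *good at $x$* if $\rho(x,K)<-\alpha'$.

For $x\in\mathcal X$, the map $M^{-1}Dh^\top$ is injective on the range of $Dh(x)$. Extend this restriction to an injective linear map $K_x:\mathbb R^p\to\mathbb R^n$. Then $MK_xDh=Dh^\top Dh$. Finsler's lemma states that a quadratic form that is negative definite on $\ker Dh$ becomes negative definite after subtraction of a large multiple of $|Dh\,\nu|^2$. Hence $\kappa K_x$ is good at $x$ for all large $\kappa$.

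Since $p<n$, for every matrix $K$ of rank $p$ there is $H$ with $HK=K_x$ and $\det H>0$.

*Step 2 (equilibria).* Start with $S=\mathrm{id}$, so that $K\equiv B$. Apply Lemma 4 in disjoint cubes centered at the equilibria $x\in\mathcal X$, with $HB=K_x$. The new gain is good at each of them.

The points of $\mathcal X$ where the gain is not good now form a compact set without equilibria. If it is empty, go to Step 4. Otherwise cover it by closed cubes $\mathcal C_1,\dots,\mathcal C_L$. We can choose each cube small and rotated so that, in its own coordinates, no component of $f$ vanishes on $2\mathcal C_l$.

*Step 3 (the remaining points).* Treat $l=1,\dots,L$ in turn, with $K$ denoting the current gain. For $x\in\mathcal X\cap\mathcal C_l$, choose $H_x$ with $\det H_x>0$ and $H_xK(x)=K_x$. Choose $\kappa_x$ so large that Lemma 4 applies and $\kappa_xK_x$ is good at $x$. There is a neighborhood $O_x$ of $x$ such that $\kappa_xH_xK(x')$ is good at $x''$ for all $x',x''\in O_x$.

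Subdivide $\mathcal C_l$ into equal cubic cells so small that each cell meeting $\mathcal X$ lies in some $O_x$. Apply Lemma 4 in these cells, with the corresponding $\kappa_x,H_x$ and a common $\eta$. Let $W_l$ be the union of their shells $\mathcal C\setminus(1-\eta)\mathcal C$. The new gain is unchanged outside $\mathcal C_l$ and is good on $(\mathcal X\cap\mathcal C_l)\setminus W_l$. It also satisfies $\rho(x,K(x))+\alpha'\le\Lambda_l$ on $\mathcal X$, for some $\Lambda_l>0$ *independent of $\eta$*.

In any unit time interval, a trajectory in $\mathcal X$ spends time $O(\eta)$ in $W_l$, uniformly over trajectories. To see this, split the interval into a fixed number of pieces so short that a piece meeting $\mathcal C_l$ stays in $2\mathcal C_l$. On such a piece, every coordinate is monotone with speed bounded below. The set $W_l$ lies in a fixed number of coordinate slabs of width $O(\eta)$, which proves the claim.

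Fix $\eta$ so that this time is at most $(\alpha'-\alpha)/(2L\Lambda_l)$, and pass to the next cube.

*Step 4 (error estimate).* For the final gain, considering the last cube that contains $x$ gives
$$
\rho(x,K(x))\le-\alpha'+\sum_l\Lambda_l\mathbf 1_{W_l}(x)\qquad(x\in\mathcal X).
$$
Along every trajectory, the integral of $\rho$ over a unit interval is therefore at most $-\alpha''$, where $\alpha''=(\alpha+\alpha')/2$. Solutions of $\dot e=(Df-K\,Dh)(x(t))e$ obey $\frac d{dt}e^\top Me\le2\rho\,e^\top Me$. Their transition matrices are thus bounded by $C_1e^{-\alpha''(t-s)}$, uniformly over trajectories.

While $|e|\le1$, the true error $e=\hat x-x$ satisfies this linear equation up to a term of norm at most $C_2(|e|^2+|v|)$. Choose $\delta_1\in(0,1]$ with $C_1C_2\delta_1\le\alpha''-\alpha$. Variation of constants and Grönwall's inequality give (16) as long as $|e|\le\delta_1$. For small $\delta$, that estimate keeps $|e|<\delta_1$ for all time. ∎

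### C. Sharpness in the number of outputs

**Proposition 6 (Instability in every latent dimension).** *For $n\ge1$, consider on $\mathcal X=[-1,1]^n$ the system*
$$
\dot x_i=x_i^3-x_i,\qquad h(x)=(x_1+2x_1^2,\,x_2,\dots,x_n).
$$
*It has finitely many equilibria, is differentially detectable at every rate, and $(h,L_fh,L_f^2h)$ is injective. Nevertheless, for every core observer, $J$ has a real eigenvalue at least $2$ at one of the equilibria $x^\pm=(\pm1,1,\dots,1)$.*

*Proof.* The kernel of $Dh$ is nontrivial only where $x_1=-1/4$, and there $\dot x_1=15/64$. Thus $M=e^{-\kappa x_1}I$ satisfies (15) at any given rate when $\kappa$ is large.

For injectivity it suffices to treat $n=1$. If $h(x)=h(x')$ with $x\ne x'$, then $x+x'=-1/2$ and $h'(x')=-h'(x)\ne0$. Equality of $L_fh$ gives $f(x')=-f(x)$. This value is nonzero, since no two equilibria sum to $-1/2$. Equality of $L_f^2h=4f^2+f'L_fh$ then gives $x'=\pm x$, a contradiction.

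At $x^\pm$ we have $Df=2I$, so differentiating the first identity in (4) gives $(2I-J)DT=B\,Dh$. Let $Y=\begin{bmatrix}0\\I_{N-n}\end{bmatrix}$. Since $JY=AY$,
$$
(2I-J)\,[\,DT\ \ Y\,]=[\,B\ \ (2I-A)Y\,]\operatorname{diag}(Dh,I).
$$
Taking determinants,
$$
\det(2I-J(x^\pm))\,\det DS(x^\pm)=(1\pm4)\det[\,B\ \ (2I-A)Y\,].
$$
The sign of $\det DS$ is constant, so $\det(2I-J)\le0$ at one of the two points. The characteristic polynomial tends to $+\infty$ along the positive real axis, and hence has a root in $[2,\infty)$. ∎

At that equilibrium, the synchronized latent state is unstable even without noise. Appending zero outputs gives the same conclusion for every $p>n$.

## V. Examples

### A. Polynomial systems in every dimension

Let $n\ge2$, $d\ge n-1$, $f=(-x_2,x_1,0,\dots,0)$ and $\xi=x_1+\mathrm ix_2$. Put $\mathcal X=\{\chi\ge0\}$, where
$$
\chi=\begin{cases}1-|\xi|^2,&n=2,\\ 1-(|\xi|^2-2)^2-x_3^2-\dots-x_n^2,&n\ge3.\end{cases}
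$$
The boundary is a circle for $n=2$ and is diffeomorphic to $S^1\times S^{n-2}$ for $n\ge3$, so it is connected. Use the output (8) with
$$
b_1=\xi,\qquad b_j=x_{j+1}\xi^j\quad(2\le j\le n-1),\qquad b_j=\xi^j\quad(n\le j\le d).
$$

**Corollary 7 (Separation).** *There are $c,\varepsilon_0>0$, depending only on $n$ and $d$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *The system has exact KKL observers of order $2d+1$, with linear targets, that contract globally at any prescribed rate.*
2. *No core observer, of any latent dimension, is certified at a rate above $c\varepsilon$.*
3. *For $N\le n+2d$, a finite ceiling holds on a $C^{4d+1}$ neighborhood of the system, among smooth systems that leave $\mathcal X$ invariant.*
4. *For every $\alpha>0$, some core observer with $N=n$ satisfies the local estimate (16).*

*Proof.* For distinct $\lambda_1,\dots,\lambda_{2d+1}>0$, define
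$$
T^\circ_l=\sum_{j=0}^d\operatorname{Re}\frac{h_j}{\lambda_l+\mathrm ij}.
$$
Then $L_fT^\circ_l=-\lambda_lT^\circ_l+h$. The Cauchy matrix $[1/(\lambda_l+\mathrm ij)]$, with $-d\le j\le d$, is invertible, so $h_0,\dots,h_d$ are linear functions of $T^\circ$. Near $\mathcal X$, the state is recovered from
$$
\xi=h_1/h_0,\qquad x_{j+1}=\operatorname{Re}\bigl(h_j/(h_0\xi^j)\bigr)\quad(2\le j\le n-1).
$$
Here $h_0\ge\varepsilon$ on $\mathcal X$, and $|\xi|\ge1$ on $\mathcal X$ if $n\ge3$. A cutoff makes this left inverse smooth and globally Lipschitz. This proves 1), with rate $\min_l\lambda_l$.

Part 2) is Theorem 2.

For 3), first set $\varepsilon=0$. For a nonzero real polynomial $q$ of degree at most $2d$,
$$
q(L_f)h=\chi\sum_{j=0}^d\operatorname{Re}\bigl(q(\mathrm ij)b_j\bigr).
$$
This function vanishes on $\partial\mathcal X$. If it vanished on all of $\mathcal X$, then $q$ would have the $2d+1$ roots $\mathrm ij$, $|j|\le d$, which is impossible. Thus (12) holds with $k=2d$. The open neighborhood supplied by Theorem 3 contains the systems with small $\varepsilon>0$.

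For 4), the metric $M=(DT^\circ)^\top DT^\circ$ satisfies (15) for every $\alpha<\min_l\lambda_l$. There is at most one equilibrium in $\mathcal X$, so Theorem 5 applies. ∎

### B. The harmonic oscillator

System (1) is the case $n=2$, $d=1$. Here $a_1=2/(3\sqrt3)$, $\beta=3\sqrt3/2$ and $\ell=\pi\beta$. Theorem 2 gives
$$
\alpha\le\frac{3\sqrt3\,(1+\pi)\,\varepsilon}{1-3\sqrt3\,\varepsilon}<30\varepsilon\qquad(0<\varepsilon\le1/20).
$$

This also limits what training can do to the residual. If the linear target contracts at rate $\lambda$ in the metric $P$, then
$$
\max_{T(\mathcal X)}\|D(r\circ Q_0)\|_P\ge\lambda-30\varepsilon,
$$
since otherwise (3) would hold at a rate above $30\varepsilon$.

*Remark 8 (Both restrictions are needed).* Corollary 7(1) shows that a linear target alone imposes no ceiling on these systems. An invertible core alone imposes none either. Take the encoder $(x,T^\circ(x))$ and the nonlinear target
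$$
\dot z_c=-\lambda z_c+\omega(z_r),\qquad \dot z_{r,l}=-\lambda_lz_{r,l}+m,
$$
where $\omega$ is smooth and compactly supported, with $\omega(T^\circ(x))=\lambda x+f(x)$ near $\mathcal X$. The residual vanishes near $\mathcal X$, and the target Jacobian is block triangular with a bounded off-diagonal block. Any rate below $\min(\lambda,\lambda_1,\dots,\lambda_{2d+1})$ is therefore certified by $P=\operatorname{diag}(\delta I,I)$ with $\delta$ small.

## VI. Conclusion

Combining a linear target with an invertible core imposes a maximum principle on every residual-corrected observer that contracts in a constant metric. For a class of observable single-output oscillators, this caps the certified rate regardless of network size or latent dimension. A nonlinear target or an unrestricted internal reconstruction removes the cap on our examples. If overshoot is allowed, the original architecture is locally ISS for suitable coordinates whenever the system is differentially detectable, has finitely many equilibria, and has fewer outputs than states.

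The ceilings are worst-case results and do not bound the rates attainable for the Van der Pol and Lorenz examples of [1]. Theorem 5 gives no useful estimate of the basin of attraction or of the network size needed to represent $S$. We also leave open whether (1), for small $\varepsilon$, admits a core observer certified at any positive rate.
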